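# A Short Proof of Convergence for Entropy-Penalized Bounds on Wrong-Way Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glasserman and Yang bound wrong-way risk in a credit valuation adjustment (CVA) by maximizing expected loss, less a relative entropy penalty, over joint laws with given market and credit marginals. Their main theorem assumes a finitely supported credit marginal and an exponential moment. It states that the optimal value, the optimal joint law, and the resulting CVA computed from simulated paths converge almost surely. We give a short, self-contained proof. The optimal joint law is determined by one weight for each default date, and a pointwise inequality bounds the error in these weights by a ratio of sample averages of bounded functions. All three conclusions then follow from the strong law of large numbers. The credit marginal is still assumed to have finite support, but the exponential moment is weakened to integrability of the positive part of the loss.

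**Keywords:** credit valuation adjustment, wrong-way risk, relative entropy, matrix scaling, entropic optimal transport.

## 1 Introduction

The expected loss from a counterparty's default depends on the exposure, the default time, and the dependence between them. Separate models for the first two are usually available, while the third is hard to calibrate. Glasserman and Yang [10] therefore fix the two marginal models and search for the most adverse joint law, charging a relative entropy penalty for departures from independence. In practice the search is carried out on $N$ simulated paths. Their main result, Theorem 4.1 of [10], justifies this by showing that the sample solution converges to the exact one when there are finitely many default dates and the loss has an exponential moment.

The original proof has three parts. A lower bound on the optimal value relaxes the credit marginal, restores it by moving mass, and balances the resulting change in the objective against the law of the iterated logarithm. An upper bound uses the structure theorem of Rüschendorf and Thomsen [14] and the duality theorem of Bhattacharya [4]. Convergence of the optimizers then uses Prohorov's theorem and lower semicontinuity of relative entropy.

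This paper replaces all three parts with a direct comparison of the two optimizers. Each is described by a finite vector of weights. If the sample weights differ from the exact weights by a relative amount $\delta$, then at the most overweighted date $j$ the conditional default probability is too high on *every* path. The excess is at least $\delta\pi_j\pi_k$, where $k$ is the most underweighted date and $\pi$ denotes the exact conditional probabilities. The marginal constraint forces the average excess to vanish, so $\delta\to0$. The sample and exact conditional probabilities then agree up to a factor that tends to one uniformly over paths, and the theorem reduces to the strong law.

The shortest earlier route that we know of goes through Eckstein and Nutz [7, Theorem 3.7(i)], whose stability theorem yields all three conclusions when the exposure vector has a finite first moment. That route uses Wasserstein convergence of empirical measures, a gluing of optimal transport plans, the data processing inequality, compactness of sets of couplings, and lower semicontinuity of entropy. None of these is needed here. Moreover, a first moment is not implied by the hypothesis in [10]; see Section 5. Other stability theorems are due to Ghosal, Nutz, and Bernton [9], who use differentiation of measures, and Nutz and Wiesel [12], who construct limits of dual potentials. Unlike our main theorem, these three results do not require either marginal to have finite support. With one finite marginal, Pooladian, Divol, and Niles-Weed [13] and Gonzalez and Mena [11] also work with the vector of weights. They obtain convergence rates from strong concavity and empirical process bounds, taking the other marginal to be compactly supported or sub-Gaussian, respectively.

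Several of our ingredients are classical. The form of the optimizer and the entropy identity that certifies it belong to the theory of matrix scaling and I-projections; see Sinkhorn [15] and Csiszár [5]. The equations for the weights are the logit market share equations of Berry [1]. Their monotonicity is the substitutes property used by Berry, Gandhi, and Haile [2], and their sampling error is studied by Berry, Linton, and Pakes [3]. We solve them by adapting the max–min proof of Perron's theorem in Wielandt [16]. Examining the extreme ratios of two weight vectors is the usual way to prove uniqueness of a scaling. It also underlies the use of Hilbert's projective metric by Franklin and Lorenz [8] and, for stability with bounded costs, by Deligiannidis, De Bortoli, and Doucet [6]. Our contribution is to put that uniqueness argument in a quantitative form that needs no bound on the loss, and to show that this form gives the whole convergence theorem.

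Section 2 fixes notation, and Section 3 describes and compares optimal joint laws. Section 4 states the convergence theorem and a corollary for the unpenalized bound. Section 5 gives an example, and Section 6 concludes. Proofs not given in the text are in the appendices.

## 2 Problem Formulation

Let $X$ and $Y$ be random vectors in $\mathbb R^d$ with laws $p$ and $q$. In the CVA application, $X$ lists the discounted positive exposures at $d$ dates and $Y$ indicates the date of default, if any, so that $\langle X,Y\rangle$ is the loss. We place no sign restriction on either vector. Unless stated otherwise, $Y$ has finite support $\{y_1,\dots,y_m\}$, with $q_j=q(\{y_j\})>0$.

Write $\Pi(p,q)$ for the set of joint laws with marginals $p$ and $q$, and $\nu=p\times q$ for the independent one. For fixed $\theta>0$, the penalized problem is to maximize

$$
G(\mu,\nu)=\int\langle x,y\rangle\,d\mu-\frac1\theta D(\mu|\nu),\qquad D(\mu|\nu)=\int\ln\Big(\frac{d\mu}{d\nu}\Big)\,d\mu,
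$$

over $\mu\in\Pi(p,q)$. Our integrability condition is

$$
\mathbb E_\nu\big[\langle X,Y\rangle^+\big]<\infty, \tag{2.1}
$$

which says that each $\langle x,y_j\rangle^+$ is $p$-integrable. Since $\theta t^+\le e^{\theta t}$, it follows from the condition $\mathbb E_\nu[e^{\theta\langle X,Y\rangle}]<\infty$ imposed in [10].

By the Radon–Nikodym theorem, the elements of $\Pi(p,q)$ are exactly the laws $\mu(dx,\{y_j\})=\rho_j(x)\,p(dx)$ in which $\rho(x)$ is a probability vector and $\int\rho_j\,dp=q_j$ for all $j$. In these terms, with $0\ln0=0$,

$$
\theta\,G(\mu,\nu)=\int\sum_j\rho_j(x)\Big(\theta\langle x,y_j\rangle-\ln\frac{\rho_j(x)}{q_j}\Big)\,dp(x). \tag{2.2}
$$

The entropy part of the integrand is bounded, so under (2.1) the objective is well defined in $[-\infty,\infty)$.

Let $X_1,X_2,\dots$ be independent copies of $X$, and $Y_1,Y_2,\dots$ independent copies of $Y$. The sample problem replaces $p$ and $q$ with the empirical laws $p_N$ and $q_N$ of the first $N$ copies, and $\nu$ with $\nu_N=p_N\times q_N$. We write $q_{N,j}=q_N(\{y_j\})$.

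We use the strong law of large numbers in the following form: if $h$ is a real Borel function and $h^+$ or $h^-$ is $p$-integrable, then $\int h\,dp_N\to\int h\,dp$ in $[-\infty,\infty]$, a.s.

## 3 The Optimal Joint Law

### 3.1 Weights

For a nonzero vector $w\in[0,\infty)^m$, set

$$
Z^w(x)=\sum_j w_je^{\theta\langle x,y_j\rangle},\qquad \pi^w_j(x)=\frac{w_je^{\theta\langle x,y_j\rangle}}{Z^w(x)}.
$$

Then $\pi^w(x)$ is a probability vector, and it is unchanged if $w$ is multiplied by a positive constant. The following known description of the optimizer is proved from first principles in Appendix A.

**Proposition 3.1.** *Suppose $Y$ has finite support and (2.1) holds.*

*(i) There is a vector $w\in(0,\infty)^m$ with $\int\pi^w_j\,dp=q_j$ for all $j$.*

*(ii) For any such $w$, the law $\mu^*(dx,\{y_j\})=\pi^w_j(x)\,p(dx)$ maximizes $G(\cdot,\nu)$ over $\Pi(p,q)$, and*

$$
\theta\,G(\mu^*,\nu)=\int\ln Z^w\,dp+\sum_jq_j\ln\frac{q_j}{w_j}. \tag{3.1}
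$$

*If this value is finite, there is no other maximizer.*

The proposition also applies to $(p_N,q_N)$, after discarding any $y_j$ that has not been observed. The sample value is finite, so the sample problem has a unique maximizer $\mu_N^*$.

### 3.2 Comparing Two Weight Vectors

The convergence proof rests on the following lemma.

**Lemma 3.1.** *Let $w,v\in(0,\infty)^m$, with $v$ scaled so that the ratios $r_l=v_l/w_l$ have maximum $r_j=1$. Write their minimum as $r_k=1-\delta$. Then, at every $x$ and for every $l$,*

$$
1-\delta\le\frac{Z^v}{Z^w}\le1,\qquad 1-\delta\le\frac{\pi^v_l}{\pi^w_l}\le\frac1{1-\delta}, \tag{3.2}
$$

*and*

$$
\pi^v_j-\pi^w_j\ \ge\ \delta\,\pi^w_j\pi^w_k. \tag{3.3}
$$

*Proof.* The ratio $S=Z^v/Z^w=\sum_lr_l\pi^w_l$ is an average of the $r_l$, so $1-\delta\le S\le1-\delta\pi^w_k$. Also $\pi^v_l/\pi^w_l=r_l/S$. This gives (3.2), and at $l=j$ it gives $\pi^v_j/\pi^w_j\ge1/(1-\delta\pi^w_k)\ge1+\delta\pi^w_k$. □

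## 4 Convergence as $N\to\infty$

### 4.1 The Penalized Bound

The next result is Theorem 4.1 of [10], with the exponential moment weakened to (2.1).

**Theorem 4.1.** *Fix $\theta>0$, and suppose $Y$ has finite support and (2.1) holds. Let $\mu^*$ be the maximizer given by Proposition 3.1. Then, almost surely,*

*(i) $\displaystyle\max_{\mu\in\Pi(p_N,q_N)}G(\mu,\nu_N)\to\max_{\mu\in\Pi(p,q)}G(\mu,\nu)$;*

*(ii) $\mu_N^*$ converges weakly to $\mu^*$;*

*(iii) $\displaystyle\int\langle x,y\rangle\,d\mu_N^*\to\int\langle x,y\rangle\,d\mu^*$.*

*The same conclusions hold if the sample problem uses the exact law $q$ in place of $q_N$.*

Appendix B contains the proof. The limits in (i) and (iii) are finite when the loss is nonnegative, as it is for CVA. For a signed loss they may equal $-\infty$, and the proof covers that case too.

### 4.2 The Unpenalized Bound

Without the penalty, the worst-case CVA is

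$$
C(p,q)=\sup_{\mu\in\Pi(p,q)}\int\langle x,y\rangle\,d\mu.
$$

Because (2.1) does not involve $\theta$, Theorem 4.1 also gives convergence of this bound.

**Corollary 4.1.** *Suppose that either (a) $Y$ has finite support and (2.1) holds, or (b) $X$ and $Y$ are square integrable, with arbitrary supports. Then $C(p_N,q_N)$ and $C(p_N,q)$ both converge to $C(p,q)$, a.s.*

Case (b) is Theorem 3.1 of [10], which is deduced there from continuity of the Wasserstein distance. Appendix C proves the corollary without that result.

## 5 A Heavy-Tailed Example

The hypothesis in [10] controls only the upper tail of the loss. To see why this matters, take $d=1$, let $Y$ be uniform on $\{0,1\}$, and let $P(X<-t)=1/t$ for $t\ge1$. Then $\mathbb E_\nu[e^{\theta XY}]\le1$. On $x\le0$, the function $Z^w(x)=w_1+w_2e^{\theta x}$ lies between $w_1$ and $w_1+w_2$, so the optimal value (3.1) is finite. Theorem 4.1 gives convergence to this value and to the unique optimizer.

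Here $X$ has no first moment, so the Wasserstein stability theorem of [7] does not apply. The proof of Lemma C.1 in [10] uses $\max_{i\le N,\,j}|\langle X_i,y_j\rangle|=o(N^\alpha)$ for some $\alpha<1/2$. This also fails, since $P(\max_{i\le N}|X_i|\le N^\alpha)=(1-N^{-\alpha})^N\to0$. Neither difficulty arises for nonnegative exposures with an exponential moment.

## 6 Concluding Remarks

With finitely many default dates, convergence of the penalized CVA bound comes down to convergence of finitely many weights, and inequality (3.3) gives this directly. Integrability is needed only to define the objective and to apply the strong law in the last step. The proof of Theorem 4.1 uses no special property of the inner product, so it holds unchanged for any real Borel loss $c(x,y)$ with $\nu$-integrable positive part. We have not treated the extensions with expectation constraints in Section 6 of [10].

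## A Proof of Proposition 3.1

(i) Put $f_j(w)=q_j^{-1}\int\pi^w_j\,dp$. These functions are invariant under scaling of $w$, and they are continuous by bounded convergence. Hence $\min_jf_j$ attains its overall maximum $\lambda$ at some $w$ in the closed unit simplex. Equal weights show that $\lambda>0$, so every $w_j$ is positive.

Suppose $f_k(w)>\lambda$ for some $k$, and lower $w_k$ slightly. Then $f_k$ stays above $\lambda$. Every other $f_j$ strictly increases, because $Z^w$ strictly decreases at each $x$. This contradicts the maximality of $\lambda$. Thus $f_j(w)=\lambda$ for all $j$, and $\sum_jq_jf_j=1$ gives $\lambda=1$.

(ii) Since $\theta\langle x,y_j\rangle=\ln Z^w+\ln\pi^w_j-\ln w_j$, the integrand in (2.2) equals

$$
\ln Z^w+\sum_j\rho_j\ln\frac{q_j}{w_j}-\sum_j\rho_j\ln\frac{\rho_j}{\pi^w_j}.
$$

The first term is at most $\ln\sum_jw_j+\theta\sum_j\langle x,y_j\rangle^+$, so its positive part is integrable by (2.1). For every feasible $\rho$, the first two terms integrate to the right side of (3.1). By Jensen's inequality, the last sum is nonnegative and vanishes exactly where $\rho=\pi^w$. As $\rho=\pi^w$ is feasible, all the assertions follow. □

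## B Proof of Theorem 4.1

Let $w$ be the weight vector defining $\mu^*$, and write $\pi=\pi^w$. The only fact we use about $q_N$ is that $q_{N,j}\to q_j$ for each $j$, a.s., so the proof also covers $q_N=q$.

### B.1 Convergence of the Weights

Almost surely, all $q_{N,j}$ are positive for large $N$. Proposition 3.1 then provides weights $w^N\in(0,\infty)^m$ for $\mu_N^*$. Scale them so that $\max_lw^N_l/w_l=1$, and put $1-\delta_N=\min_lw^N_l/w_l$.

Integrate (3.3), with $v=w^N$, against $p_N$. Since $\int\pi^{w^N}_j\,dp_N=q_{N,j}$, we get

$$
0\le\delta_N\le\frac{\max_j\big|q_{N,j}-\int\pi_j\,dp_N\big|}{\min_{j,k}\int\pi_j\pi_k\,dp_N}. \tag{B.1}
$$

The finitely many integrands here are bounded, strictly positive, and independent of $N$. By the strong law, the numerator tends to $\max_j|q_j-\int\pi_j\,dp|=0$ and the denominator has a positive limit. Hence $\delta_N\to0$, a.s.

### B.2 Convergence of the Optimal Value

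Apply (3.1) to the sample problem. By (3.2) and the definition of $\delta_N$, replacing $w^N$ with $w$ changes each of its two terms by at most $|\ln(1-\delta_N)|$. Therefore

$$
\theta\,G(\mu_N^*,\nu_N)=\int\ln Z^w\,dp_N+\sum_jq_{N,j}\ln\frac{q_{N,j}}{w_j}+o(1),\quad\text{a.s.}
$$

Since $(\ln Z^w)^+$ is $p$-integrable, the strong law and (3.1) show that the right side tends to $\theta\,G(\mu^*,\nu)$. This proves (i).

### B.3 Convergence of the Joint Law and the CVA

For a Borel function $g:\mathbb R^d\times\mathbb R^d\to[0,\infty)$, put $h(x)=\sum_jg(x,y_j)\pi_j(x)$. By (3.2),

$$
(1-\delta_N)\int h\,dp_N\ \le\ \int g\,d\mu_N^*\ \le\ \frac1{1-\delta_N}\int h\,dp_N.
$$

The strong law now gives

$$
\int g\,d\mu_N^*\to\int h\,dp=\int g\,d\mu^*\quad\text{in }[0,\infty],\quad\text{a.s.} \tag{B.2}
$$

Apply (B.2) to the countably many indicators of lower orthants with rational corners. Almost surely, the distribution function of $\mu_N^*$ converges to that of $\mu^*$ at every rational point, which implies (ii).

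Finally, apply (B.2) to $\langle x,y\rangle^+$ and $\langle x,y\rangle^-$. The first limit is finite by (2.1), so subtracting gives (iii). □

## C Proof of Corollary 4.1

The argument is written for $(p_N,q_N)$ and applies equally to $(p_N,q)$.

(a) For $\mu\in\Pi(p,q)$, the bound $\rho_j\le1$ gives $0\le D(\mu|\nu)\le\sum_jq_j\ln(1/q_j)\le\ln m$. Hence

$$
\max_{\mu\in\Pi(p,q)}G(\mu,\nu)\ \le\ C(p,q)\ \le\ \max_{\mu\in\Pi(p,q)}G(\mu,\nu)+\frac{\ln m}{\theta},
$$

and the same bounds hold for the sample problem. Apply Theorem 4.1(i) for $\theta=1,2,\dots$, and let $\theta\to\infty$.

(b) Given $\varepsilon>0$, choose a Borel map $T:\mathbb R^d\to\mathbb R^d$ with finitely many values and $\mathbb E\|Y-T(Y)\|^2\le\varepsilon^2$. Write $Tq$ for the law of $T(Y)$. The map $(x,y)\mapsto(x,T(y))$ sends $\Pi(p,q)$ onto $\Pi(p,Tq)$. Indeed, given a pair $(X,Y')$ with law in the latter set, we can draw $Y$ from $q$ conditioned on the cell $\{y:T(y)=Y'\}$. The Cauchy–Schwarz inequality therefore gives

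$$
|C(p,q)-C(p,Tq)|^2\le\int\|x\|^2\,dp\int\|y-T(y)\|^2\,dq.
$$

The same inequality holds for $(p_N,q_N)$, and $Tq_N$ is the empirical law of the $T(Y_i)$. By case (a) and the strong law,

$$
\limsup_{N\to\infty}|C(p_N,q_N)-C(p,q)|\le2\varepsilon\,\big(\mathbb E\|X\|^2\big)^{1/2},\quad\text{a.s.}
$$

Let $\varepsilon\to0$ along a sequence. □
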